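\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Sharp Thresholds of Semidefinite Programming for Joint Community Detection and Rotational Synchronization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomly rotated objects from several classes can be clustered and aligned at the same time by the semidefinite programs of Fan, Khoo and Zhao. The existing guarantees for these programs are sufficient conditions for two clusters. We determine their exact recovery thresholds, with matching converses, for every fixed dimension and number of clusters, and for equal, unequal or unknown cluster sizes. Our threshold strictly improves the original condition even in dimension two, where that condition was thought to be tight. In dimension $d\geq3$ we show that the constant $\ell_d=2$ of the original condition can be lowered to $2/d^2$ and no further, which settles a conjecture of those authors. Finally, the known-size program reaches the information-theoretic limit when it is run in a representation of large constant dimension.
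\end{abstract}

\section{Introduction}
\label{sec:intro}

Many data sets consist of objects from a few classes, each seen in an unknown orientation. One then has to solve a community detection problem~\cite{ABH,HWX} and a synchronization problem~\cite{Singer} together~\cite{SMAC,LS}. Class averaging in cryo-electron microscopy is an example. Two images taken from nearby directions differ essentially by a planar rotation, whereas the best alignment of two unrelated images is meaningless.

Fan, Khoo and Zhao~\cite{FKZ} modeled this situation by a stochastic block model (SBM) on $n$ nodes and $K$ clusters whose edges carry rotations in $\SO(d)$. An edge inside a cluster appears with probability $p=\alpha\log n/n$ and reports the true relative rotation. An edge between clusters appears with probability $q=\beta\log n/n$ and reports a uniformly random rotation. They proposed several semidefinite programs (SDPs) for recovering the clusters and the rotations. Their main result~\cite[Theorem 3.1]{FKZ} concerns $K=2$ clusters of equal size and gives exact recovery when
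\begin{equation}
\alpha>\sqrt{K\ell\beta}\qquad\text{and}\qquad
\alpha-\sqrt{K\ell\beta}\,\log\bigg(\frac{e\alpha}{\sqrt{K\ell\beta}}\bigg)>K.
\label{eq:old}
\end{equation}
Here $\ell=\ell_d$ is $1$ for $d=2$ and $2$ for $d\geq3$, and the first inequality is implicit in their proof. Simulations suggested to them that \eqref{eq:old} is tight for $d=2$, and they conjectured that $\ell_d$ can be lowered for $d\geq3$. They also gave sufficient conditions for two clusters of unequal or unknown sizes. They left open the optimal certificates for those cases, and all guarantees for $K\geq3$.

Later work studied other algorithms and the statistical limit. Chen, Cheng and So~\cite{CCS} analyzed a generalized power method for $K$ equal clusters under \eqref{eq:old} with $\ell=2$. Spectral and multi-frequency methods were developed in~\cite{FKZ2,WZ}. Fan and Zhao~\cite{FZ} found the information-theoretic limit for finite groups and two equal clusters, and noted that the known algorithmic guarantees are far from it. For the ordinary SBM, SDPs attain the information-theoretic limit when $K$ is fixed~\cite{HWX,Ban,PW}, and the tightness boundary for $K$ of order $\log n$ was recently found in~\cite{GFL}. To our knowledge, no threshold has been determined for any of the programs of~\cite{FKZ}.

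\subsection{Our contributions}
We find these thresholds for all fixed $K,d\geq2$. For equal cluster sizes the answer is given by
\begin{equation}
J_d(\alpha,\beta):=\max_{\theta\geq0}\big\{\alpha(1-e^{-\theta})-\beta(\phi_d(\theta)-1)\big\},
\qquad \phi_d(\theta):=\E\,e^{\theta\Tr(\bm R)/d},
\label{eq:J}
\end{equation}
where $\bm R$ is uniform on $\SO(d)$.
\begin{enumerate}
\item The SDP succeeds if $J_d>K$ and fails if $J_d<K$ (Theorem~\ref{thm:equal}). For every $\beta>0$ this requires a strictly smaller $\alpha$ than the conditions of~\cite{FKZ,CCS}. The best constant in \eqref{eq:old} is $\ell=2/d^2$ for $d\geq3$ (Corollary~\ref{cor:ell}).
\item We find the thresholds for unequal and for unknown cluster sizes (Theorems~\ref{thm:unequal} and~\ref{thm:unknown}), and for all $q\gg\log n/n$ (Theorem~\ref{thm:dense}).
\item After a lift to a representation of constant dimension, the known-size SDP succeeds down to the connectivity threshold of the smallest cluster. No estimator can do better (Theorem~\ref{thm:lift}).
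\end{enumerate}
The proofs use the dual certificate method, as in~\cite{HWX,FKZ}, with two additional ingredients. The first is a certificate that loses nothing to leading order, because it places no weight between two atypical nodes. The second is an extremal inequality for random rotations: among matrices $\bm U$ of a given Frobenius norm, a multiple of the identity maximizes every moment of $\langle\bm U,\bm R\rangle$ (Theorem~\ref{thm:extremal}).

\subsection{Organization}
Section~\ref{sec:model} recalls the model and the programs. Section~\ref{sec:sdp} states the thresholds and derives them from five lemmas. Section~\ref{sec:num} compares them numerically with the earlier conditions, and Section~\ref{sec:conclusion} lists open problems. Appendix~\ref{app:tools} contains the probabilistic tools, and Appendix~\ref{app:proofs} proves the five lemmas.

\subsection{Notations}
We write $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the operator and Frobenius norms, and $\langle\bm X,\bm Y\rangle=\Tr(\bm X^\top\bm Y)$. An $nd\times nd$ matrix $\bm M$ is divided into $d\times d$ blocks $\bm M_{ij}$. For a $d\times d$ matrix $\bm X$ we put
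\[
|\bm X|:=\|\bm X\|_{\mathrm F}/\sqrt d ,
\]
so that rotations have norm one and $\langle\bm X,\bm Y\rangle\leq d\,|\bm X||\bm Y|$. The abbreviation w.h.p.\ means ``with probability $1-n^{-\Omega(1)}$''. Implied constants may depend on all parameters that are fixed as $n\to\infty$.

\section{The probabilistic model and problem formulation}
\label{sec:model}

Fix $K,d\geq2$. The nodes are divided into clusters $C_1,\dots,C_K$ of sizes $m_1\geq\dots\geq m_K$, where $m_k/n\to\rho_k>0$. Node $i$ lies in cluster $\kappa(i)$ and has an unknown rotation $\bm R_i\in\SO(d)$. We observe the symmetric matrix $\bm A$ with $\bm A_{ii}=\bm0$ whose blocks for $i<j$ are independent and equal to
\[
\bm A_{ij}=\begin{cases}
\bm R_i\bm R_j^\top&\text{with probability $p$, if }\kappa(i)=\kappa(j),\\
\text{a uniform element of }\SO(d)&\text{with probability $q$, if }\kappa(i)\neq\kappa(j),\\
\bm0&\text{otherwise.}
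\end{cases}
\]
Except in Section~\ref{sec:dense}, we take $p=\alpha\omega$ and $q=\beta\omega$, with $\omega=\log n/n$ and fixed $\alpha,\beta>0$.

\subsection{Problem formulation}
Let $\bm M^*_{ij}=\bm R_i\bm R_j^\top$ if $\kappa(i)=\kappa(j)$, and $\bm M^*_{ij}=\bm0$ otherwise. When the sizes are known, the program of~\cite[Section 3.4]{FKZ} is
\begin{equation}
\max_{\bm M\succeq0}\ \langle\bm A,\bm M\rangle\quad\text{s.t.}\quad
\bm M_{ii}=\bm I_d,\quad\sum_j|\bm M_{ij}|\leq m_1\ \ \forall i,\quad
\sum_{i,j}|\bm M_{ij}|\leq\sum_km_k^2,
\label{eq:known}
\end{equation}
and its ground truth is $\bm M^*$. For equal sizes the last constraint is redundant, so for two equal clusters this is the program of~\cite[Theorem 3.1]{FKZ}. When the sizes are unknown, their program is
\begin{equation}
\max_{\bm M\succeq0}\ \langle\bm A,\bm M\rangle\quad\text{s.t.}\quad
\sum_i\bm M_{ii}=K\bm I_d,\quad\sum_j|\bm M_{ij}|\leq1\ \ \forall i,
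\label{eq:unknown}
\end{equation}
and its ground truth has blocks $\bm M^*_{ij}/m_{\kappa(i)}$. A program \emph{achieves exact recovery} if its ground truth is its unique maximizer. Otherwise it \emph{fails}.

In the proofs we conjugate $\bm A$ and $\bm M$ by $\diag(\bm R_1,\dots,\bm R_n)$, so that every edge inside a cluster carries $\bm I_d$. This preserves the law of the other edges. It also preserves all constraints except the equality in \eqref{eq:unknown}, which becomes $\sum_i\bm R_i\bm M_{ii}\bm R_i^\top=K\bm I_d$.

\section{Thresholds of the semidefinite relaxations}
\label{sec:sdp}

We treat equal, unequal and unknown cluster sizes in turn. We then consider denser graphs and lifted programs.

\subsection{Equal-sized clusters with known cluster sizes}
\label{sec:equal}

\begin{theorem}
\label{thm:equal}
Let $m_1=\dots=m_K$. If $J_d(\alpha,\beta)>K$, then w.h.p.\ \eqref{eq:known} achieves exact recovery. If $J_d(\alpha,\beta)<K$, then w.h.p.\ $\bm M^*$ is not a maximizer of \eqref{eq:known}.
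\end{theorem}

To compare this with \eqref{eq:old}, define
\[
\sigma_d^2:=\E\big[(\Tr(\bm R)/d)^2\big],\qquad
\ell_d^*:=2\sigma_d^2=\begin{cases}1,&d=2,\\2/d^2,&d\geq3.\end{cases}
\]

\begin{corollary}
\label{cor:ell}
If $\ell\geq\ell_d^*$, then \eqref{eq:old} implies $J_d(\alpha,\beta)>K$, even when its second inequality is replaced by an equality. If $0<\ell<\ell_d^*$, then some $(\alpha,\beta)$ satisfy both \eqref{eq:old} and $J_d(\alpha,\beta)<K$.
\end{corollary}

Thus $\ell_d^*$ is the smallest constant for which \eqref{eq:old} guarantees exact recovery. Moreover, the boundary curves of the conditions in~\cite{FKZ,CCS} lie inside the open set $\{J_d>K\}$, so those conditions are not tight for any $\beta>0$.

\subsubsection{The steps of the proof}
The lemmas below allow arbitrary cluster sizes, since we reuse them later. Their proofs are in Appendix~\ref{app:proofs}. For $i\in C_k$, let $x_i$ be the number of neighbors of $i$ in $C_k$. For $l\neq k$ put
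\[
\bm B_{il}:=\sum_{j\in C_l}\bm A_{ij},\qquad
\xi_i:=\frac{x_i}{\omega m_k},\qquad
\eta_{il}:=\frac{|\bm B_{il}|}{\omega m_l}.
\]
For a vector $\bm u\in\mathbb R^n$, let $\bar u_k$ be its average over $C_k$.

\begin{lemma}
\label{lem:event}
There is a constant $c_0$ such that the event
\[
\mathcal E:=\Big\{\|\bm A-\E\bm A\|\leq c_0n\omega/\sqrt{\log n},\quad
\max_i\xi_i\leq c_0,\quad\max_{i,\,l\neq\kappa(i)}\eta_{il}\leq c_0\Big\}
\]
holds w.h.p. On $\mathcal E$ we have $\bar\xi_k=\alpha+o(1)$ and
\begin{equation}
\sum_i(\xi_i-\alpha)^2+\sum_i\sum_{l\neq\kappa(i)}\eta_{il}^2=O(n/\log n).
\label{eq:l2}
\end{equation}
\end{lemma}

\paragraph{Step 1: Extract necessary conditions from the KKT system.}
We collect the multipliers of the norm constraints in one vector $\bm u\in\mathbb R^n$, and we write
\[
z_i:=\xi_i-u_i-\bar u_{\kappa(i)}.
\]
Call $\bm u$ \emph{admissible for \eqref{eq:known}} if there is $\nu\geq0$ such that $u_i\geq\nu/2$ for all $i$, with equality whenever $m_{\kappa(i)}<m_1$. Call $\bm u$ \emph{admissible for \eqref{eq:unknown}} if $\bm u\geq0$ and $m_{\kappa(i)}z_i$ does not depend on $i$.

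\begin{lemma}
\label{lem:nec}
Suppose that $\mathcal E$ holds and that the ground truth maximizes \eqref{eq:known} or \eqref{eq:unknown}. Then some $\bm u$ admissible for that program satisfies
\[
z_i\geq-O(1/n)\quad\text{and}\quad\eta_{il}\leq u_i+\bar u_l
\qquad\text{for all $i$ and all $l\neq\kappa(i)$.}
\]
\end{lemma}

The KKT system was used in a similar spirit in~\cite{HWXhidden} to study the failure of an SDP for one hidden community.

\paragraph{Step 2: Construct a matching certificate.}
The same inequalities become sufficient once they hold with some slack, provided that $\bm u$ is nearly constant on most of each cluster.

\begin{lemma}
\label{lem:suf}
Fix $\epsilon,c>0$, let $n$ be large, and suppose that $\mathcal E$ holds. Let $\bm u$ be admissible for \eqref{eq:known} or \eqref{eq:unknown}. Suppose that $\sum_i(u_i-\bar u_{\kappa(i)})^2\leq cn/\log n$ and
\[
z_i\geq\epsilon\quad\text{and}\quad\eta_{il}+\epsilon\leq u_i+\bar u_l
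\qquad\text{for all $i$ and all $l\neq\kappa(i)$.}
\]
Then that program achieves exact recovery.
\end{lemma}

\paragraph{Step 3: Locate the worst nodes.}
Put
\begin{equation}
f_k(\theta):=\rho_k\alpha(1-e^{-\theta/\rho_k}),\qquad
g_l(\theta):=\rho_l\beta\big(\phi_d(\theta/\rho_l)-1\big),
\label{eq:fg}
\end{equation}
and define
\begin{equation}
\tau_k:=\sup_{\theta>0}\frac{f_k(\theta)-1}{\theta},\quad
\delta_l:=\inf_{\theta>0}\frac{g_l(\theta)+1}{\theta},\quad
\gamma_{kl}:=\sup_{\theta>0}\frac{f_k(\theta)-g_l(\theta)-1}{\theta}.
\label{eq:constants}
\end{equation}
Note that $\tau_k>0$ if and only if $\alpha\rho_k>1$. The ratio $f_k(\theta)/\theta\leq\alpha$ is a decreasing function of $\theta/\rho_k$, and $g_l(\theta)/\theta\geq0$ is an increasing function of $\theta/\rho_l$. Hence
\begin{equation}
\alpha\geq\tau_1\geq\dots\geq\tau_K\geq0,\quad
0\leq\delta_1\leq\dots\leq\delta_K,\quad
\tau_k-\delta_l\leq\gamma_{kl}\leq\min\{\tau_k,\alpha-\delta_l\}.
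\label{eq:props}
\end{equation}
For the lower bound on $\gamma_{kl}$, take any two values of $\theta$ in the definitions of $\tau_k$ and $\delta_l$, and use the smaller one in the definition of $\gamma_{kl}$.

\begin{lemma}
\label{lem:extreme}
For every $\epsilon>0$ and $k\neq l$, w.h.p.
\[
\Big|\min_{i\in C_k}\xi_i-\tau_k\Big|\leq\epsilon,\qquad
\Big|\max_{i\in C_k}\eta_{il}-\delta_l\Big|\leq\epsilon,\qquad
\Big|\min_{i\in C_k}(\xi_i-\eta_{il})-\gamma_{kl}\Big|\leq\epsilon.
\]
\end{lemma}

The analysis in~\cite{FKZ} compares the smallest $\xi_i$ with the largest $\eta_{il}$. The third estimate compares the two quantities at the same node. Together with Step 2, it reduces the success of \eqref{eq:known} to a few linear inequalities.

\begin{lemma}
\label{lem:levels}
Let $\nu>0$ and $\mu_1,\dots,\mu_K\geq0$ be fixed, with $\mu_k=0$ whenever $m_k<m_1$. Suppose that for all $k\neq l$:
\begin{enumerate}
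\item[(a)] $\nu+\mu_k<\tau_k$ and $\nu+2\mu_k<\alpha$;
\item[(b)] $\mu_k-\mu_l<\gamma_{kl}$ if $m_k=m_1$;
\item[(c)] $\delta_l<\nu+\mu_l$ if $m_k<m_1$.
\end{enumerate}
Then w.h.p.\ \eqref{eq:known} achieves exact recovery.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Here all $\gamma_{kl}$ have a common value $\gamma$, and $\max_{\theta\geq0}(f_k-g_l)=J_d/K$. If $J_d>K$, then $0<\gamma\leq\tau_1$. Lemma~\ref{lem:levels} then applies with all $\mu_k=0$ and any $\nu\in(0,\tau_1)$.

If $J_d<K$, the function $(f_k-g_l-1)/\theta$ is continuous and negative on $(0,\infty)$. It tends to $-\infty$ at both ends, since $\phi_d$ grows exponentially. Hence $\gamma<0$. Suppose that $\mathcal E$ holds and that $\bm M^*$ is a maximizer. Take $\bm u$ from Lemma~\ref{lem:nec}, and choose $k\neq l$ with $\bar u_k\geq\bar u_l$. Every $i\in C_k$ then satisfies
\begin{equation}
\xi_i-\eta_{il}\geq z_i+\bar u_k-\bar u_l,
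\label{eq:difference}
\end{equation}
and the right side is at least $-O(1/n)$. By Lemma~\ref{lem:extreme} with $\epsilon=|\gamma|/2$, w.h.p.\ no pair $k\neq l$ has this property.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ell}]
Expanding the exponential shows that a centered random variable $X\in[-1,1]$ satisfies
\begin{equation}
\E e^{\theta X}\leq1+\E[X^2]\,(e^\theta-1-\theta),\qquad\theta\geq0.
\label{eq:bennett}
\end{equation}
Let $\ell\geq\ell_d^*$ and $t=\sqrt{K\ell\beta}$, so that $\beta\sigma_d^2\leq t^2/(2K)$. Since $J_d$ is nondecreasing in $\alpha$, we may lower $\alpha>t$ until the second inequality in \eqref{eq:old} is an equality. With $s=\log(\alpha/t)>0$ and $r=K/t$, this equality reads $r=e^s-1-s$. Choosing $\theta=\log(1+2r)$ in \eqref{eq:J} and using \eqref{eq:bennett}, we get
\[
\frac{J_d}{t}\geq(1+r+s)\frac{2r}{1+2r}-\frac{2r-\log(1+2r)}{2r}
>(1+r+s)\frac{2r}{1+2r}-\min\{r,1\}.
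\]
If $s\geq r$, the first term is at least $2r$. If $s<r$, then $s>1$, because $e^s-1-s<s$ on $(0,1]$. In that case $r>1$, and the first term is at least $2r(r+2)/(1+2r)\geq r+1$. In both cases $J_d>tr=K$.

Now let $\ell<\ell'<\ell_d^*$ and $\alpha=\sqrt{K\ell'\beta}$. The left side of the second inequality in \eqref{eq:old} is a positive multiple of $\sqrt\beta$, so \eqref{eq:old} holds for large $\beta$. Every moment $\E[(\Tr\bm R)^j]$ is nonnegative, being the trace of the projection $\E[\bm R^{\otimes j}]$. Thus $\phi_d(\theta)\geq1+\sigma_d^2\theta^2/2$ for $\theta\geq0$, and $J_d\leq\alpha^2/(\ell_d^*\beta)=K\ell'/\ell_d^*<K$.
\end{proof}

\subsection{Unequal-sized clusters with known cluster sizes}
\label{sec:unequal}

At $\bm M^*$, the row constraints of \eqref{eq:known} are active only in the largest clusters. All other nodes must share one multiplier, and this changes the threshold. Let $h$ be the number of indices $k$ with $m_k<m_1$, and assume that $h$ does not depend on $n$.

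\begin{theorem}
\label{thm:unequal}
Let $h\geq1$. With the constants \eqref{eq:constants}, put
\[
\Delta:=\begin{cases}
\min\{\alpha\rho_K-1,\ \ \gamma_{1K},\ \ \tau_1-\delta_1,\ \ \tau_K+\gamma_{1K}-\delta_1\},&h=1,\\
\tau_K-\delta_K,&h\geq2.
\end{cases}
\]
Then w.h.p.\ \eqref{eq:known} achieves exact recovery if $\Delta>0$, and w.h.p.\ it fails if $\Delta<0$.
\end{theorem}

The case studied in~\cite[Section 3.2]{FKZ} is $K=2$ and $h=1$.

\begin{proof}
Let $\Delta>0$. If $h\geq2$, take all $\mu_k=0$ and $\nu\in(\delta_K,\tau_K)$. The hypotheses of Lemma~\ref{lem:levels} follow from \eqref{eq:props}.

If $h=1$, take $\nu=t\tau_K$, $\mu_K=0$, and $\mu_k=t\gamma_{1K}$ for $k<K$. At $t=t_0:=\delta_1/(\tau_K+\gamma_{1K})<1$ we have
\[
\nu+\mu_1=\delta_1<\tau_1,\qquad
\nu+2\mu_1=\delta_1+t_0\gamma_{1K}<\delta_K+\gamma_{1K}\leq\alpha.
\]
So (a) and (c) hold for $t\in(t_0,1)$ close to $t_0$. Condition (b) holds for $l=K$ because $t<1$. It holds for $l<K$ because $\gamma_{kl}\geq\tau_1-\delta_1>0$.

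For the converse, fix $\epsilon>0$ and work on the events of Lemmas~\ref{lem:event} and~\ref{lem:extreme}. Suppose that $\bm M^*$ is a maximizer. Take $\bm u$ from Lemma~\ref{lem:nec}, take $\nu$ from the definition of admissibility, and put $\mu=\bar u_1-\nu/2\geq0$. The nodes of $C_K$ give
\[
\nu\leq\tau_K+2\epsilon,\qquad\delta_1\leq\nu+\mu+\epsilon.
\]
The nodes of $C_1$ have $u_i\geq\nu/2$ and satisfy \eqref{eq:difference} with $(k,l)=(1,K)$. They give
\begin{equation}
\nu+\mu\leq\tau_1+2\epsilon,\qquad0\leq\mu\leq\gamma_{1K}+2\epsilon.
\label{eq:largest}
\end{equation}
Hence $\gamma_{1K}$, $\tau_1-\delta_1$ and $\tau_K+\gamma_{1K}-\delta_1$ are all at least $-5\epsilon$. If $h\geq2$, the nodes of $C_{K-1}$ also give $\delta_K\leq\nu+\epsilon\leq\tau_K+3\epsilon$. For small $\epsilon$ this contradicts $\Delta<0$, unless $h=1$ and $\alpha\rho_K<1$.

Finally let $\alpha\rho_K<1$, and let $N$ count the nodes of $C_K$ with $x_i=0$. Then $\E N=n^{1-\alpha\rho_K+o(1)}$ and $\operatorname{Var}N\leq\E N+(\E N)^2p/(1-p)$, so w.h.p.\ $N>0$. Changing the rotation of such a node in $\bm M^*$ gives a different feasible matrix with the same objective value.
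\end{proof}

\subsection{Clusters with unknown cluster sizes}
\label{sec:unknown}

\begin{theorem}
\label{thm:unknown}
For arbitrary cluster sizes, put
\[
\Delta':=\min\Big\{\tau_K-\frac\alpha2,\ \min_{k\neq l}\gamma_{kl}\Big\}.
\]
Then w.h.p.\ \eqref{eq:unknown} achieves exact recovery if $\Delta'>0$, and w.h.p.\ it fails if $\Delta'<0$.
\end{theorem}

Maximizing $f_K(\theta)-\alpha\theta/2$ shows that $\tau_K>\alpha/2$ if and only if $\alpha\rho_K>2/(1-\log2)\approx6.52$. For equal sizes, the cost of using \eqref{eq:unknown} in place of \eqref{eq:known} is therefore exactly the extra requirement $\alpha>2K/(1-\log2)$.

\begin{proof}
Average the identity $z_i=sn/m_k$ over $i\in C_k$ and solve for $\bm u$. This shows that the admissible vectors are exactly the nonnegative vectors of the form
\[
u_i=\xi_i-\frac{\bar\xi_k}{2}-\frac{sn}{2m_k}\qquad(i\in C_k)
\]
with $s\in\mathbb R$. On $\mathcal E$, any vector of this form satisfies
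\[
z_i=\frac{sn}{m_k},\quad
u_i=\xi_i-\frac\alpha2-\frac{sn}{2m_k}+o(1),\quad
u_i+\bar u_l=\xi_i-\frac{sn}{2m_k}-\frac{sn}{2m_l}+o(1).
\]
It also satisfies $\sum_i(u_i-\bar u_{\kappa(i)})^2=O(n/\log n)$, by \eqref{eq:l2}. If $\Delta'>0$, take a small constant $s>0$. By Lemma~\ref{lem:extreme}, w.h.p.\ $\bm u$ is nonnegative and meets the hypotheses of Lemma~\ref{lem:suf}.

Conversely, if the ground truth is a maximizer, Lemma~\ref{lem:nec} gives such a vector with $s\geq-o(1)$. It follows that $\xi_i\geq\alpha/2-o(1)$ and $\xi_i-\eta_{il}\geq-o(1)$ for all $i$ and $l\neq\kappa(i)$. When $\Delta'<0$, Lemma~\ref{lem:extreme} excludes this w.h.p.
\end{proof}

\subsection{Denser graphs}
\label{sec:dense}

When there are many more noisy edges, the three thresholds merge.

\begin{theorem}
\label{thm:dense}
Let $q\leq1$ satisfy $nq/\log n\to\infty$, and let $p=\alpha\sqrt{q\log n/n}$ with $\alpha>0$ fixed. For arbitrary cluster sizes, w.h.p.\ both \eqref{eq:known} and \eqref{eq:unknown} achieve exact recovery if $\alpha^2\rho_K>\ell_d^*$, and w.h.p.\ both fail if $\alpha^2\rho_K<\ell_d^*$.
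\end{theorem}

\begin{proof}
In this regime we replace $\omega$ and \eqref{eq:fg} by
\begin{equation}
\omega=\sqrt{q\log n/n},\qquad f_k(\theta)=\alpha\theta,\qquad g_l(\theta)=\frac{\sigma_d^2\theta^2}{2\rho_l}.
\label{eq:dense}
\end{equation}
Appendix~\ref{app:proofs} proves Lemmas~\ref{lem:event}--\ref{lem:levels} in this setting as well. Now $\tau_k=\alpha$, $\delta_l=\sqrt{\ell_d^*/\rho_l}$ and $\gamma_{kl}=\alpha-\delta_l$.

If $\alpha>\delta_K$, apply Lemma~\ref{lem:levels} with all $\mu_k=0$ and $\nu\in(\delta_K,\alpha)$. If $\alpha<\delta_K$, then $\gamma_{1K}<0$. The failure of \eqref{eq:known} then follows from \eqref{eq:difference} for equal sizes, and from \eqref{eq:largest} otherwise. For \eqref{eq:unknown}, the proof of Theorem~\ref{thm:unknown} applies with $\Delta'=\min\{\alpha/2,\alpha-\delta_K\}$.
\end{proof}

\subsection{Lifted programs and the information-theoretic limit}
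\label{sec:lift}

We return to $p=\alpha\log n/n$ and $q=\beta\log n/n$. Corollary~\ref{cor:ell} suggests that larger blocks tolerate more noise. We can enlarge the blocks by applying a representation to the data. The use of several representations is borrowed from multi-frequency methods~\cite{LS,GZ,WZ}.

Let $\pi_j$ be the orthogonal representation of $\SO(d)$ on the spherical harmonics of degree $j$, with $\pi_1(\bm R)=\bm R$. For a fixed $L$, let $\pi=\pi_1\oplus\dots\oplus\pi_L$, and let $D\geq2L$ be its dimension. Form $\bm A^\pi$ by applying $\pi$ to each nonzero block of $\bm A$, and lift $\bm M^*$ in the same way. The lifted ground truth contains $\bm M^*$ as a submatrix. We consider \eqref{eq:known} with $(\bm A^\pi,D)$ in place of $(\bm A,d)$. We also consider the penalized program
\begin{equation}
\max_{\bm M\succeq0}\ \langle\bm A^\pi,\bm M\rangle-\lambda\omega D\sum_{i,j}|\bm M_{ij}|
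\quad\text{s.t.}\quad\bm M_{ii}=\bm I_D\ \ \forall i,
\label{eq:penalized}
\end{equation}
whose formulation involves neither $K$ nor the cluster sizes. In both programs $|\bm X|=\|\bm X\|_{\mathrm F}/\sqrt D$.

\begin{theorem}
\label{thm:lift}
Let $\alpha\rho_K>1$, so that $\tau_K>0$, and let $\beta>0$ be arbitrary. Fix $\lambda\in(0,\tau_K)$, and fix $L$ so large that $\lambda\log D>\beta+1/\rho_K$. Then w.h.p.\ both the lifted program \eqref{eq:known} and \eqref{eq:penalized} achieve exact recovery.

If $\alpha\rho_K<1$ and the $\bm R_i$ are independent and uniform, then every estimator fails to recover $\bm M^*$ w.h.p.
\end{theorem}

\begin{proof}
We have $\E\pi(\bm R)=\bm0$, and $\E\langle\bm U,\pi(\bm R)\rangle^2\leq\|\bm U\|_{\mathrm F}^2$ for every $D\times D$ matrix $\bm U$. For $d\geq3$ this follows from Schur orthogonality, since the $\pi_j$ are nontrivial, absolutely irreducible and pairwise inequivalent. For $d=2$, the representation $\pi_j$ multiplies the angle by $j$. Different $j$ then contribute orthogonal terms, and a diagonal $2\times2$ block $\bm X$ of $\bm U$ contributes
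\[
\tfrac12\big((X_{11}+X_{22})^2+(X_{21}-X_{12})^2\big)\leq\|\bm X\|_{\mathrm F}^2 .
\]
By \eqref{eq:bennett}, for $|\bm U|=1$ and $\theta\geq0$,
\[
\E\,e^{\theta\langle\bm U,\pi(\bm R)\rangle/D}\leq\phi(\theta):=1+(e^\theta-1-\theta)/D.
\]
We now use Remark~\ref{rem:general} in Appendix~\ref{app:proofs} with this $\phi$. Taking $\theta=\rho_l\log D$ in \eqref{eq:constants} gives $\delta_l\leq(\beta+1/\rho_l)/\log D<\lambda$. Hence, for some $\epsilon>0$, w.h.p.\ all $\eta_{il}\leq\lambda-\epsilon$ and all $\xi_i\geq\lambda+\epsilon$. Lemma~\ref{lem:suf} therefore applies to both programs with $u_i=\lambda/2$ for all $i$.

The converse is the usual connectivity obstruction; compare~\cite{FZ}. As in the proof of Theorem~\ref{thm:unequal}, w.h.p.\ some node $i\in C_K$ has no neighbor in $C_K$. Given $\bm A$, the clusters and all other rotations, $\bm R_i$ is uniform. So the $i$-th block row of $\bm M^*$ is guessed correctly with probability zero.
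\end{proof}

\section{Numerical comparison}
\label{sec:num}

For $\alpha>K$, Theorem~\ref{thm:equal} places the transition at
\[
\beta^*(\alpha)=\sup_{\theta>0}\frac{\alpha(1-e^{-\theta})-K}{\phi_d(\theta)-1}.
\]
In terms of modified Bessel functions, $\phi_2(\theta)=I_0(\theta)$ and $\phi_3(\theta)=e^{\theta/3}\big(I_0(2\theta/3)-I_1(2\theta/3)\big)$. The table gives the approximate largest $\beta$ allowed by each condition for two equal clusters. Its entries are evaluations of the formulas, not simulations.

\begin{center}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{$\alpha=4$}&\multicolumn{2}{c}{$\alpha=10$}\\
&$d=2$&$d=3$&$d=2$&$d=3$\\
\midrule
Power method~\cite{CCS}&0.14&0.14&4.8&4.8\\
SDP~\cite{FKZ}&0.28&0.14&9.6&4.8\\
SDP, Theorem~\ref{thm:equal}&2.05&8.56&32.1&139\\
\bottomrule
\end{tabular}
\end{center}

Corollary~\ref{cor:ell} and its proof give $\beta^*(\alpha)\sim\alpha^2/(K\ell_d^*)$ as $\alpha\to\infty$. For $d\geq3$ this is $d^2$ times the level allowed by the earlier conditions. Our error terms have relative size $1/\sqrt{\log n}$, so the thresholds need not be visible at the sizes $n\leq150$ for which the SDP was solved in~\cite{FKZ}.

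\section{Conclusion and open problems}
\label{sec:conclusion}

We have determined, away from the critical boundaries, when the relaxations of~\cite{FKZ} are exact for a fixed number of clusters in a fixed dimension. The behavior on those boundaries remains open, as does the case where $K$ or $d$ grows with $n$. Our converses concern the SDP solution itself, and we do not know how much further a rounding step can go. Finally, Theorem~\ref{thm:lift} uses the exactness of the alignments inside clusters. It would be useful to find the best lift when these alignments are perturbed.

\appendix

\section{Technical ingredients}
\label{app:tools}

\subsection{Two standard results}

\begin{theorem}[{\cite[Corollary 3.12 and Remark 3.13]{BvH}}]
\label{thm:bvh}
Let $\bm X$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered, bounded by $1$ in absolute value, and of variance at most $v$. Then $\PP\{\|\bm X\|\geq C\sqrt{Nv}+t\}\leq Ne^{-t^2/C}$ for all $t\geq0$, where $C$ is a universal constant.
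\end{theorem}

\begin{theorem}[{G\"artner--Ellis, \cite[Theorem 2.3.6]{DZ}, at speed $\log n$}]
\label{thm:ge}
Let $Y_n$ be real random variables such that $\log\E[n^{-\theta Y_n}]/\log n\to-\psi(\theta)$ for every $\theta\in\mathbb R$, where $\psi$ is finite and differentiable. Put $\mathcal I(y)=\sup_{\theta\in\mathbb R}\{\psi(\theta)-\theta y\}$. Then $\PP\{Y_n<y\}\geq n^{-\mathcal I(y')-o(1)}$ whenever $y'<y$.
\end{theorem}

\subsection{An extremal inequality for random rotation matrices}

\begin{theorem}
\label{thm:extremal}
Let $\bm R$ be uniform on $\SO(d)$, $d\geq2$, and let $|\bm U|=1$. Then
\[
\E\big[\langle\bm U,\bm R\rangle^j\big]\leq\E\big[(\Tr\bm R)^j\big]\qquad\text{for all integers }j\geq0.
\]
In particular, $\E\,e^{\theta\langle\bm U,\bm R\rangle/d}\leq\phi_d(\theta)$ for all $\theta\geq0$.
\end{theorem}

The proof uses the differential equations of the Bessel function of matrix argument. These equations, and the idea of rewriting them in elementary symmetric functions, go back to James~\cite{James} and Muirhead~\cite{Muirhead}. We derive what we need and read off a positivity property. Let $e_r$ be the $r$-th elementary symmetric polynomial in $y_1,\dots,y_d$, with $e_0=1$.

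\begin{lemma}
\label{lem:positive}
Let $d\geq1$ and $a>0$. Let $H(y_1,\dots,y_d)$ be a symmetric formal power series with $H(0)\geq0$ such that
\begin{equation}
y_i\partial_i^2H+a\,\partial_iH+\frac12\sum_{k\neq i}\frac{y_i\partial_iH-y_k\partial_kH}{y_i-y_k}=H,
\qquad i=1,\dots,d.
\label{eq:pde}
\end{equation}
Then $H=\Phi(e_1,\dots,e_d)$ for a power series $\Phi$ with nonnegative coefficients.
\end{lemma}

\begin{proof}
By symmetry, $H=\Phi(e_1,\dots,e_d)$ for a unique series $\Phi$. Write $\Phi=\sum_{j\geq0}e_d^j\,\Phi^{[j]}(e_1,\dots,e_{d-1})$, and denote partial derivatives of $\Phi$ by subscripts. We use induction on $d$. For $d=1$, equation \eqref{eq:pde} says that $(j+1)(j+a)\Phi^{[j+1]}=\Phi^{[j]}$, which proves the claim.

Let $d\geq2$. Setting $y_d=0$ in the equations with $i<d$ gives \eqref{eq:pde} with parameters $(d-1,a+1/2)$. So $\Phi^{[0]}$ has nonnegative coefficients by induction.

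Next, $\partial_i^2e_r=0$, and $(y_i\partial_ie_r-y_k\partial_ke_r)/(y_i-y_k)$ is the $(r-1)$-st elementary symmetric polynomial in the variables other than $y_i,y_k$. The sum of these polynomials over $k\neq i$ is $(d-r)\partial_ie_r$. Thus \eqref{eq:pde} becomes
\begin{equation}
\sum_{r,r'}\Phi_{rr'}\,y_i\,\partial_ie_r\,\partial_ie_{r'}
+\sum_r\Big(a+\frac{d-r}{2}\Big)\Phi_r\,\partial_ie_r=\Phi.
\label{eq:pde2}
\end{equation}
Put $w_i=\prod_{k\neq i}(y_k-y_i)^{-1}$ and $G(s)=\prod_k(1+sy_k)=\sum_re_rs^r$. Partial fractions give $\sum_iw_i/(1+sy_i)=s^{d-1}/G(s)$. Since $\partial_iG(s)=sG(s)/(1+sy_i)$, we obtain $\sum_iw_i=0$, $\sum_iw_i\partial_iG(s)=s^d$, and
\[
\sum_iw_iy_i\,\partial_iG(s)\,\partial_iG(t)
=st\,\frac{s^{d-1}G(t)-t^{d-1}G(s)}{t-s}
=e_ds^dt^d-\sum_{\substack{r,r'<d\\r+r'\geq d}}e_{r+r'-d}\,s^rt^{r'}.
\]
Multiplying \eqref{eq:pde2} by $w_i$ and summing over $i$ therefore yields
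\[
e_d\Phi_{dd}+a\Phi_d=\sum_{\substack{r,r'<d\\r+r'\geq d}}e_{r+r'-d}\,\Phi_{rr'}=:\mathcal L\Phi .
\]
The operator $\mathcal L$ does not involve $e_d$, and it preserves nonnegativity of coefficients. Comparing powers of $e_d$ gives $(j+1)(j+a)\Phi^{[j+1]}=\mathcal L\Phi^{[j]}$. Hence every $\Phi^{[j]}$ has nonnegative coefficients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extremal}]
By the singular value decomposition and Haar invariance, we may assume that $\bm U=\diag(t_1,\dots,t_d)$, where the $t_i$ may be negative. Consider the entire function $F(t)=\E\exp(\sum_it_iR_{ii})$, where $R_{ik}$ are the entries of $\bm R$. It is invariant under permutations of the $t_i$ and under changing the signs of any two of them. In each monomial of its Taylor series, the exponents are therefore all even or all odd. Thus
\[
F(t)=H_0(y)+t_1\cdots t_d\,H_1(y),\qquad y_i=t_i^2/4,
\]
with symmetric series $H_0$ and $H_1$. Here $H_0(0)=1$ and $H_1(0)=\E\prod_iR_{ii}=1/d!$. Indeed, multiplication by signed permutation matrices in $\SO(d)$ shows that the $d!$ signed terms in the expansion of $\det\bm R=1$ have the same mean.

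Write $[X]=\E[X\exp(\sum_jt_jR_{jj})]$, and let $i\neq k$. Haar measure is invariant under left and right multiplication by rotations of the $(i,k)$ plane. Differentiating these two invariances in the integral $[R_{ik}]$ gives
\[
[R_{kk}]=t_k[R_{ik}^2]-t_i[R_{ik}R_{ki}],\qquad
[R_{ii}]=t_i[R_{ik}^2]-t_k[R_{ik}R_{ki}].
\]
Hence $t_i\partial_{t_i}F-t_k\partial_{t_k}F=(t_i^2-t_k^2)[R_{ik}^2]$. Since $\sum_kR_{ik}^2=1$, we get
\[
\partial_{t_i}^2F+\sum_{k\neq i}\frac{t_i\partial_{t_i}F-t_k\partial_{t_k}F}{t_i^2-t_k^2}=F.
\]
This equation holds separately for the even and odd parts of $F$. In the variables $y$, it becomes \eqref{eq:pde} with $a=1/2$ for $H_0$ and with $a=3/2$ for $H_1$.

By Lemma~\ref{lem:positive}, the part of $F$ that is homogeneous of degree $j$ is a polynomial with nonnegative coefficients in $e_1(y),\dots,e_d(y)$ and $t_1\cdots t_d$. This part equals $\E[\langle\bm U,\bm R\rangle^j]/j!$. On the sphere $\sum_it_i^2=d$, Maclaurin's inequalities bound the absolute value of each of these $d+1$ quantities by its value at $t=(1,\dots,1)$. The theorem follows.
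\end{proof}

\section{Proofs of the main lemmas}
\label{app:proofs}

We treat the logarithmic regime and the regime \eqref{eq:dense} together. In both, $p=\alpha\omega$. Let $\bm V_k\in\mathbb R^{nd\times d}$ have $i$-th block $\bm I_d$ for $i\in C_k$ and $\bm0$ otherwise. Let $\mathcal V$ be the span of the columns of $\bm V_1,\dots,\bm V_K$. This is the range of the ground truth, which we denote by $\bm M^\circ$ for either program. Put $\bm W=\bm A-\E\bm A$, and note that $\E\bm A=p(\bm M^*-\bm I_{nd})$.

\subsection{The random quantities}

\begin{proof}[Proof of Lemma~\ref{lem:extreme}]
Let $(a,b)$ be $(1,0)$, $(0,1)$ or $(1,1)$. Put $\psi=af_k-bg_l$ and $\Gamma=\sup_{\theta>0}(\psi(\theta)-1)/\theta$. In the three cases $\Gamma$ is $\tau_k$, $-\delta_l$ and $\gamma_{kl}$. We must show that $\min_{i\in C_k}(a\xi_i-b\eta_{il})$ is close to $\Gamma$. The function $\psi$ is smooth and concave on $\mathbb R$, with $\psi(0)=0$ and $\psi'(0)=a\alpha$. In particular $\Gamma\leq a\alpha$.

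For $i\in C_k$ and $|\bm U|=1$, define
\[
Y_i(\bm U)=a\xi_i-b\,\frac{\langle\bm U,\bm B_{il}\rangle}{d\omega m_l},\qquad
\phi_{\bm U}(\theta)=\E\,e^{\theta\langle\bm U,\bm R\rangle/d},\qquad
s_k=\frac{\log n}{\omega m_k}.
\]
By independence, for every real $\theta$,
\begin{equation}
\log\E\,n^{-\theta Y_i(\bm U)}
=(m_k-1)\log\big(1+p(e^{-a\theta s_k}-1)\big)+m_l\log\big(1+q(\phi_{\bm U}(b\theta s_l)-1)\big).
\label{eq:mgf}
\end{equation}
In the logarithmic regime, $s_k\to1/\rho_k$. In the regime \eqref{eq:dense}, we have $s_k\to0$, $m_kps_k=\alpha\log n$ and $m_lqs_l^2=(n/m_l)\log n$. In both cases, \eqref{eq:mgf} equals $-(\psi(\theta)+o(1))\log n$ for $\bm U=\bm I_d$. When $\theta\geq0$, Theorem~\ref{thm:extremal} shows that \eqref{eq:mgf} is no larger for any other $\bm U$.

\emph{Lower bound.} Choose $\theta>0$ with $\psi(\theta)-\theta(\Gamma-\epsilon)>1$. Markov's inequality gives $\PP\{Y_i(\bm U)\leq\Gamma-\epsilon\}\leq n^{-1-\Omega(1)}$. Take a union bound over $i$ and over a fixed finite $\epsilon$-net of $\{|\bm U|=1\}$. For every $\bm B$, some $\bm U$ in the net has $\langle\bm U,\bm B\rangle/d\geq(1-\epsilon)|\bm B|$. So w.h.p.
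\[
a\xi_i-b(1-\epsilon)\eta_{il}\geq\Gamma-\epsilon\qquad\text{for all }i\in C_k.
\]
The case $(a,b)=(0,1)$ with $\epsilon=1/2$ gives $\max_i\eta_{il}\leq2\delta_l+1$. Therefore $\min_i(a\xi_i-b\eta_{il})\geq\Gamma-(2\delta_l+2)\epsilon$ w.h.p., and $\epsilon$ is arbitrary.

\emph{Upper bound.} Let $\mathcal I$ be as in Theorem~\ref{thm:ge}. Concavity of $\psi$ gives $\mathcal I(a\alpha)=0$. Also $\mathcal I(\Gamma)\leq1$. Indeed, $\psi(\theta)-\theta\Gamma\leq1$ for $\theta>0$ by the definition of $\Gamma$, and $\psi(\theta)-\theta\Gamma\leq\theta(a\alpha-\Gamma)\leq0$ for $\theta\leq0$. Since $\mathcal I$ is convex, there are $y'<\Gamma+\epsilon/2$ and $\zeta\in(0,1/3)$ with $\mathcal I(y')\leq1-3\zeta$.

To obtain independence we pass to a small set of nodes, as in~\cite{ABH}. Fix a set $Q\subset C_k$ of $\lceil n^{1-\zeta}\rceil$ nodes. For $i\in Q$, let $Y_i'$ be $Y_i(\bm I_d)$ computed without the edges inside $Q$. The $Y_i'$ are independent. They satisfy \eqref{eq:mgf} with $m_k-1$ replaced by $(1-o(1))m_k$. By Theorem~\ref{thm:ge}, $\PP\{Y_i'<\Gamma+\epsilon/2\}\geq n^{-1+2\zeta}$ for large $n$. Hence, with probability at least $1-\exp(-n^\zeta)$, some $i\in Q$ has $Y_i'<\Gamma+\epsilon/2$.

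The first such $i$ is independent of the edges inside $Q$. These edges contribute $O(n^{-\zeta})$ to $\xi_i$ in expectation, so w.h.p.\ they contribute less than $\epsilon/2$. For this node, $a\xi_i-b\eta_{il}\leq Y_i(\bm I_d)<\Gamma+\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
The bound on $\eta_{il}$ was obtained in the previous proof. The bound on $\xi_i$ follows from \eqref{eq:mgf} with $(a,b,\theta)=(1,0,-1)$, Markov's inequality and a union bound.

The part of $\bm W$ indexed by $C_k\times C_k$ is a centered adjacency matrix tensored with $\bm I_d$. For $k\neq l$, split the part indexed by $C_k\times C_l$ into $d^2$ scalar matrices, one for each position inside a block. Each of them has independent centered entries in $[-1,1]$ with variance at most $q$. Apply Theorem~\ref{thm:bvh} to the centered adjacency matrices and to the symmetric dilations of these scalar matrices. In both regimes we get, w.h.p.,
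\[
\|\bm W\|=O\big(\sqrt{n(p+q)}+\sqrt{\log n}\big)=O\big(n\omega/\sqrt{\log n}\big).
\]
The $i$-th block of $\bm W\bm V_l$ is $\bm B_{il}$ if $i\notin C_l$, and $(x_i-p(m_l-1))\bm I_d$ if $i\in C_l$. Dividing $\|\bm W\bm V_l\|_{\mathrm F}^2\leq dm_l\|\bm W\|^2$ by $d\omega^2m_l^2$ and summing over $l$ gives \eqref{eq:l2}. The claim about $\bar\xi_k$ follows by Cauchy--Schwarz.
\end{proof}

\subsection{The dual variables}

For $\bm u\geq0$ and symmetric $\bm M$, define
\[
P_{\bm u}(\bm M):=\omega d\sum_{i,j}(u_i+u_j)|\bm M_{ij}|=2\omega d\sum_iu_i\sum_j|\bm M_{ij}|.
\]
The subgradients of $P_{\bm u}$ at $\bm M^\circ$ are the symmetric matrices $\bm\Theta$ with
\begin{equation}
\bm\Theta_{ij}=\omega(u_i+u_j)\bm I_d\ \text{ if }\kappa(i)=\kappa(j),\qquad
|\bm\Theta_{ij}|\leq\omega(u_i+u_j)\ \text{ if }\kappa(i)\neq\kappa(j).
\label{eq:subgrad}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:nec}]
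The matrices $\bm I_{nd}$ and $(K/n)\bm I_{nd}$ are Slater points of \eqref{eq:known} and \eqref{eq:unknown}, respectively. So KKT multipliers exist~\cite[Section 28]{Rock}. For \eqref{eq:known}, write the multiplier of the last constraint as $\omega d\nu$, and that of the $i$-th row constraint as $2\omega d(u_i-\nu/2)$. By complementary slackness, $\bm u$ is admissible. For \eqref{eq:unknown}, write the row multipliers as $2\omega du_i$.

In both cases the norm constraints contribute $P_{\bm u}$ to the Lagrangian, up to a constant. The equality constraints contribute $\langle\bm Z,\bm M\rangle$ with $\bm Z=\diag(\bm Z_1,\dots,\bm Z_n)$. Hence there is $\bm\Theta$ as in \eqref{eq:subgrad} such that
\[
\bm\Lambda:=\bm Z+\bm\Theta-\bm A\succeq0,\qquad\langle\bm\Lambda,\bm M^\circ\rangle=0.
\]
These conditions give $\bm\Lambda\bm V_l=\bm0$ for every $l$.

Let $i\in C_k$. For $l\neq k$, the $i$-th block of this identity reads $\bm B_{il}=\sum_{j\in C_l}\bm\Theta_{ij}$. So $\eta_{il}\leq u_i+\bar u_l$ by \eqref{eq:subgrad}. For $l=k$, it reads $\bm Z_i=\omega m_kz_i\bm I_d$. Then $\bm\Lambda_{ii}\succeq0$ gives $z_i\geq-2u_i/m_k$. This implies $(1-2/m_k)u_i\leq\xi_i\leq c_0$, and hence $z_i\geq-O(1/n)$.

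For \eqref{eq:unknown}, we have $\bm Z_i=\bm R_i^\top\bm Z_0\bm R_i$ for a single matrix $\bm Z_0$. Taking traces shows that $m_{\kappa(i)}z_i$ is constant, so $\bm u$ is admissible in this case too.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:suf}]
Define the typical nodes of $C_k$ by
\[
T_k:=\{i\in C_k:\ u_i\geq\bar u_k-\epsilon/4\ \text{ and }\ \eta_{il}\leq\epsilon/4\text{ for all }l\neq k\}.
\]
By the hypothesis on $\bm u$ and by \eqref{eq:l2}, their number is $t_k=(1-O(1/\log n))m_k$. Let $\chi_i$ be $1$ if $i$ is typical and $0$ otherwise. For $k\neq l$, put
\[
\bm S_{kl}:=\sum_{i\in C_k}\bm B_{il}=\sum_{j\in C_l}\bm B_{jk}^\top=\bm V_k^\top\bm W\bm V_l,
\qquad\text{so that}\quad|\bm S_{kl}|=O\big(n^2\omega/\sqrt{\log n}\big).
\]
Inside the clusters, define $\bm\Theta$ by \eqref{eq:subgrad}. For $i\in C_k$ and $j\in C_l$ with $k\neq l$, define
\begin{equation}
\bm\Theta_{ij}:=\frac{\chi_j}{t_l}\bm B_{il}+\frac{\chi_i}{t_k}\bm B_{jk}^\top-\frac{\chi_i\chi_j}{t_kt_l}\bm S_{kl}.
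\label{eq:theta}
\end{equation}
If every node were declared typical, this would be the choice made in~\cite[Section 3.2]{FKZ}. The matrix $\bm\Theta$ is symmetric, and $\sum_{j\in C_l}\bm\Theta_{ij}=\bm B_{il}$.

\emph{The subgradient condition.} If neither $i$ nor $j$ is typical, then \eqref{eq:theta} vanishes. Otherwise we may assume by symmetry that $j$ is typical. Since $\eta_{il}\leq c_0$, for large $n$ we have
\begin{equation}
\frac{|\bm\Theta_{ij}|}{\omega}\leq\frac{m_l}{t_l}\eta_{il}+\frac{m_k}{t_k}\eta_{jk}+o(1)
\leq\eta_{il}+\frac\epsilon2\leq u_i+\bar u_l-\frac\epsilon2\leq u_i+u_j-\frac\epsilon4.
\label{eq:strict}
\end{equation}
So \eqref{eq:subgrad} holds.

\emph{Positivity.} Let $\bm Z$ be block diagonal with blocks $\omega m_{\kappa(i)}z_i\bm I_d$, and let $\bm\Lambda=\bm Z+\bm\Theta-\bm A$. The row sums of $\bm\Theta$ and the definition of $z_i$ give $\bm\Lambda\bm V_l=\bm0$ for all $l$.

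Let $\bm\Theta^{\mathrm{out}}$ be the part of $\bm\Theta$ between different clusters. By \eqref{eq:l2},
\[
\sum_{i\in C_k,\,j\in C_l}|\bm\Theta_{ij}|^2
\leq3\bigg(\sum_{i\in C_k}\frac{|\bm B_{il}|^2}{t_l}+\sum_{j\in C_l}\frac{|\bm B_{jk}|^2}{t_k}+\frac{|\bm S_{kl}|^2}{t_kt_l}\bigg)
=O\Big(\frac{n^2\omega^2}{\log n}\Big).
\]
Thus $\|\bm\Theta^{\mathrm{out}}\|=O(n\omega/\sqrt{\log n})$. Now let $\bm v\perp\mathcal V$ be a unit vector with blocks $\bm v_i\in\mathbb R^d$. Then $\sum_{i\in C_k}\bm v_i=\bm0$, and so $\sum_{i,j\in C_k}(u_i+u_j)\bm v_i^\top\bm v_j=0$ for each $k$. Also $\bm v^\top(\E\bm A)\bm v=-p$. Therefore
\[
\bm v^\top\bm\Lambda\bm v\geq\epsilon\omega m_K-\|\bm\Theta^{\mathrm{out}}\|-\|\bm W\|>0
\]
for large $n$. So $\bm\Lambda\succeq0$, and its null space is exactly $\mathcal V$.

\emph{Optimality and uniqueness.} Let $\bm M$ be feasible. Then $\langle\bm Z,\bm M\rangle=\langle\bm Z,\bm M^\circ\rangle$. For \eqref{eq:known} this holds because the diagonal blocks are fixed. For \eqref{eq:unknown} it holds because $\bm Z$ is a multiple of the identity and $\Tr\bm M=Kd$. Since $\langle\bm\Theta,\bm M^\circ\rangle=P_{\bm u}(\bm M^\circ)$, we obtain
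\begin{equation}
\langle\bm A,\bm M^\circ-\bm M\rangle
=\langle\bm\Lambda,\bm M\rangle+\big[P_{\bm u}(\bm M)-\langle\bm\Theta,\bm M\rangle\big]
+\big[P_{\bm u}(\bm M^\circ)-P_{\bm u}(\bm M)\big].
\label{eq:gap}
\end{equation}
The first term is nonnegative. The second is nonnegative block by block, by \eqref{eq:subgrad}. By admissibility, $P_{\bm u}$ is a nonnegative combination of constraint functions that are tight at $\bm M^\circ$, so the third term is nonnegative too. Hence $\bm M^\circ$ is optimal.

If $\bm M$ is also optimal, all three terms vanish. The first forces the range of $\bm M$ into $\mathcal V$. So there are matrices $\bm N_{kl}$ with $\bm M_{ij}=\bm N_{kl}$ for all $i\in C_k$ and $j\in C_l$. The second term and \eqref{eq:strict} force $\bm N_{kl}=\bm0$ for $k\neq l$. For \eqref{eq:known}, the diagonal constraints give $\bm N_{kk}=\bm I_d$. For \eqref{eq:unknown}, the row constraints give $\Tr(m_k\bm N_{kk})\leq d\,|m_k\bm N_{kk}|\leq d$. These $K$ traces sum to $Kd$, so equality holds throughout and $m_k\bm N_{kk}=\bm I_d$. In both cases $\bm M=\bm M^\circ$.
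\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
Choose $\epsilon>0$ such that all strict inequalities in the hypothesis, including $\nu>0$, hold with slack at least $5\epsilon$. Work on the events of Lemmas~\ref{lem:event} and~\ref{lem:extreme}, and put $b_k=\nu/2+\mu_k$.

If $m_k<m_1$, set $u_i=\nu/2=b_k$ on $C_k$. If $m_k=m_1$ and $i\in C_k$, let $u_i$ be the point nearest to $b_k$ in the interval
\[
\Big[\max\Big\{\frac\nu2,\ \max_{l\neq k}(\eta_{il}-b_l+2\epsilon)\Big\},\ \ \xi_i-b_k-2\epsilon\Big].
\]
This interval is nonempty, since (a) gives $\xi_i\geq\nu/2+b_k+4\epsilon$ and (b) gives $\xi_i-\eta_{il}\geq b_k-b_l+4\epsilon$. So $\bm u$ is admissible, and its entries are bounded by a constant.

We have $2b_k\leq\alpha-5\epsilon$ and $b_k+b_l\geq5\epsilon$. The interval therefore contains $b_k$ whenever $\xi_i\geq\alpha-\epsilon$ and $\max_l\eta_{il}\leq\epsilon$. By \eqref{eq:l2}, it follows that $u_i=b_{\kappa(i)}$ for all but $O(n/\log n)$ nodes. Hence $\bar u_k=b_k+o(1)$ and $\sum_i(u_i-\bar u_{\kappa(i)})^2=O(n/\log n)$.

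In the largest clusters, the inequalities $z_i\geq\epsilon$ and $\eta_{il}+\epsilon\leq u_i+\bar u_l$ now follow from the endpoints of the interval. In the other clusters, (a) gives $z_i=\xi_i-\nu\geq4\epsilon$, and (c) gives $\eta_{il}\leq u_i+b_l-4\epsilon$. So Lemma~\ref{lem:suf} applies.
\end{proof}

\begin{remark}
\label{rem:general}
Suppose that the edges between clusters carry i.i.d.\ centered orthogonal matrices of any fixed size, and that $\phi_{\bm U}\leq\phi$ on $[0,\infty)$ for all $|\bm U|=1$. The proofs of Lemma~\ref{lem:event}, of Lemma~\ref{lem:suf}, and of the lower bound on $\min_i(a\xi_i-b\eta_{il})$ use nothing else about the noise. They therefore remain valid with $\phi$ in place of $\phi_d$.

Lemma~\ref{lem:suf} also holds for \eqref{eq:penalized} with $u_i=\lambda/2$ for all $i$. The penalty is then $P_{\bm u}$, which cancels the third term of \eqref{eq:gap}, and the rest of the argument is the same as for \eqref{eq:known}.
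\end{remark}

\end{document}
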